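# ON THE MEMORY OF ITERATED LORENZ CURVES

Claude

*Autonomous unpublished manuscript*

The iterated Lorenz curves of any non-negative random variable with a positive finite mean converge to $x^\varphi$, where $\varphi$ is the golden section (*Ignatov* & *Yordanov*, 2025). We determine how far this loss of memory can go. If two Lorenz curves enclose an area $\delta$, then after $n\ge1$ further iterations their uniform distance is at least $(c\delta)^{\kappa_n}$. Here $c>0$ is an absolute constant and $\kappa_n=2,3,4,5,8,13,21,\dots$ is the larger of $n+1$ and the $(n+1)$-st Fibonacci number. For every $n$ and all small $\delta$, we construct curves attaining this bound up to the value of $c$. We also find, up to factors polynomial in $n$ and $\log(1/\varepsilon)$, how many bits the $n$-th iterate carries at precision $\varepsilon$. At $\varepsilon=\varphi^{-sn^2}$, their number is at most polynomial in $n$ for $s\le1/2$ and exponential for $s>1/2$. The reflected iteration of distributions on $[0,1]$ has its own sharp exponents, which we determine as well.

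**Key words:** Lorenz curve, iteration, golden section, Fibonacci numbers, Hölder stability, metric entropy.

## INTRODUCTION

A Lorenz curve determines its parent distribution up to scale and is itself a distribution function on the unit interval (*Arnold*, 2015). One can therefore describe the parent through statistics of the curve, as in (*Aaberge*, 2000), or go on to the Lorenz curve of the curve. The convergence of the resulting sequence was posed as a problem in (*Kämpke* & *Radermacher*, 2015, Section 7.2.1.1). It was proved in (*Ignatov* & *Yordanov*, 2025) by enclosing the iterates between power functions whose exponents approach the golden section $\varphi$. These bounds put the $n$-th iterate within $O(\varphi^{-2n})$ of $x^\varphi$, whatever the parent. A multivariate version of the iteration is studied in (*Yordanov*, 2025).

The convergence theorem says that the parent is eventually forgotten. Yet each iterate still determines the parent up to scale, so something is remembered at every step. How much is remembered decides whether iterated curves can be used to compare distributions, and it limits any improvement of the convergence rate. The enclosure by power functions gives no information about this. To our knowledge, no lower bound valid for all parents has been published.

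We prove such a bound and show that its exponent is exact at every step (*Theorems 1* and *2*). The exponent results from a competition between the two tails of the parent. A difference of size $\delta$ in the upper tail can shrink to order $\delta^{n+1}$. A suitably arranged difference in the lower tail can shrink to a Fibonacci power of $\delta$, and this takes over at the fifth step. We then compute the rate of merging on the Fibonacci scale for an arbitrary pair of curves (*Theorem 3*), count the curves that remain distinguishable at a given precision (*Theorem 4*), and treat the reflected operator (*Theorem 6*).

Several tools come from earlier work. The inequalities (4) below use the scaling argument of (*Ignatov* & *Yordanov*, 2025), and the reduction of the reflected case to the primal one is theirs. Compositions of consecutive iterates appear in (*Yordanov*, 2025) and, for a related operator on decreasing functions, in (*Miyamoto*, 2024). Interpolation is a standard route to stability in inverse problems, and counting with disjoint bumps goes back to (*Kolmogorov* & *Tikhomirov*, 1959).

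## MAIN RESULTS

We first fix the notation and collect some elementary facts. Let $\varphi=(1+\sqrt5)/2$ and $G(x)=x^\varphi$. The Fibonacci numbers are $\Phi_0=0$, $\Phi_1=1$, $\Phi_{n+1}=\Phi_n+\Phi_{n-1}$, so that $\varphi^{n-1}\le\Phi_{n+1}\le\varphi^n$. The letters $c,C$ denote positive absolute constants, which may change from line to line and **never depend on $n$**. The uniform norm is $\|\cdot\|$.

Let $\mathcal K$ be the set of continuous, convex, non-decreasing functions $L$ on $[0,1]$ with $L(0)=0$ and $L(1)=1$. These are exactly the Lorenz curves of non-negative random variables with a positive finite mean. The inverse $L^{-1}$ is increasing and concave on $(0,1]$, and the Lorenz operator is:

$$TL(x)=\frac1{\mu(L)}\int_0^xL^{-1}(u)\,du,\qquad \mu(L)=\int_0^1L^{-1}=1-\int_0^1L\in\left[\tfrac12,1\right).\tag{1}$$

The Gini index of $L$ is $2\mu(L)-1$. We have $TG=G$ and $\mu(G)=1/\varphi$. We write $L_n=T^nL$ and $\mu_n=\mu(L_n)$. A second curve is denoted by $M$, its iterates by $M_n$, and the other objects attached to it carry a tilde. The area between the curves satisfies:

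$$d(L,M):=\int_0^1|L-M|=\int_0^1|L^{-1}-M^{-1}|,\qquad \|TL-TM\|\le4\,d(L,M).\tag{2}$$

To follow a point through the iterations, we put:

$$P_{-1}=Q=L^{-1},\qquad P_0(t)=t,\qquad P_k=L_k\circ P_{k-1}\quad(k\ge1).\tag{3}$$

Call $tp'(t)/p(t)$ the elasticity of a positive, locally Lipschitz function $p$ on $(0,1]$. If it lies in $[a,b]$ with $a\ge0$, then $x^bp(t)\le p(xt)\le x^ap(t)$ for $0<x\le1$. Integration in $x$ shows that $\int_0^tp$ has elasticity in $[a+1,b+1]$. By concavity, the inverse of a Lorenz curve has elasticity in $[0,1]$. Also, the chain rule shows that $P_k'$ is a constant multiple of $P_{-1}P_0\cdots P_{k-2}$. Since elasticities add under products and $\Phi_0+\dots+\Phi_{k-1}=\Phi_{k+1}-1$, induction gives:

$$1\le\frac{xL_k'(x)}{L_k(x)}\le2\quad(k\ge1),\qquad \Phi_{k+1}\le\frac{tP_k'(t)}{P_k(t)}\le\Phi_{k+2}\quad(k\ge0).\tag{4}$$

For the same ranges of $k$, it follows that:

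$$x^2\le L_k(x)\le x,\qquad L_k'\le2,\qquad P_k(t)\le t^{\Phi_{k+1}},\qquad P_k'\le\Phi_{k+2}.\tag{5}$$

By concavity again, $\int_0^{P_k}L_k^{-1}$ lies between $\frac12P_kP_{k-1}$ and $P_kP_{k-1}$. This gives the first relation below. The second follows from it by induction, starting from $P_0\ge P_1=L_1$:

$$\tfrac12P_kP_{k-1}\le P_{k+1}\le2P_kP_{k-1},\qquad P_k\ge2\,(L_1/2)^{\Phi_{k+1}}\qquad(k\ge0).\tag{6}$$

Finally, suppose that $Q=\tilde Q$ on $[\tau,1]$ for some $\tau\in(0,1]$, and that $\mu_k=\tilde\mu_k$ for $k<n$. The formula $L_k(x)=1-\mu_{k-1}^{-1}\int_x^1L_{k-1}^{-1}$ then gives, by induction:

$$L_k=M_k\ \text{ on }[P_{k-1}(\tau),1],\qquad0\le k\le n.\tag{7}$$

In this situation, monotonicity yields $\|L_n-M_n\|\le P_n(\tau)$ and $\|L_n^{-1}-M_n^{-1}\|\le P_{n-1}(\tau)$.

### 1.1. PRIMAL CASE

**Theorem 1.** *For $n\ge1$, let:*

$$\kappa_n=\max\{n+1,\Phi_{n+1}\},\qquad\nu_n=\max\{n+1,\varphi^n\}.\tag{8}$$

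*There is an absolute constant $c>0$ such that for all $L,M\in\mathcal K$ and all $n\ge1$:*

$$\|L_n-M_n\|\ge\big(c\,d(L,M)\big)^{\kappa_n},\tag{9}$$

$$\|M_n-G\|\ge\big(c\,\|M-G\|\big)^{\nu_n}.\tag{10}$$

**Proof.** We run the iteration backwards in logarithmic coordinates, where the iterates are uniformly smooth.

*First, we establish the smoothness.* For $s\ge0$, put $g_k(s)=-\log L_k^{-1}(e^{-s})$ for $k\ge0$ and $f_k(s)=-\log L_k(e^{-s})$ for $k\ge1$. Then $g_k=f_k^{-1}$ for $k\ge1$. The elasticity bounds read $0\le g_k'\le1$ and $1\le f_k'\le2$. The identity $L_k'=L_{k-1}^{-1}/\mu_{k-1}$ and its derivative become:

$$g_{k-1}(s)=f_k(s)-s-\log\frac{f_k'(s)}{f_k'(0)},\qquad f_k''=f_k'\,(f_k'-1-g_{k-1}')\ \text{ a.e.}\tag{11}$$

We claim that:

$$\|f_k'\|_{W^{r,\infty}(0,\infty)}\le C\qquad\text{for }1\le r\le\min\{k,5\}.\tag{12}$$

For $r=1$, this follows from the second equation in (11). Suppose it holds for $r-1$, and let $k\ge r\ge2$. Differentiating $g_{k-1}'=1/(f_{k-1}'\circ g_{k-1})$ bounds $g_{k-1}'$ in $W^{r-1,\infty}$. Then (11) bounds $f_k''$ in the same space, which proves (12).

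We also note that $|f_k(g_k(s))-\tilde f_k(g_k(s))|=|\tilde f_k(\tilde g_k(s))-\tilde f_k(g_k(s))|$. Hence, for $k\ge1$ and $S>0$:

$$\sup_{[0,g_k(S)]}|f_k-\tilde f_k|\le2\sup_{[0,S]}|g_k-\tilde g_k|.\tag{13}$$

*Second, we propagate relative errors backwards.* Fix $0<t<1$ and let $S_k=-\log P_{k-1}(t)$. Thus $S_1\le S_2\le\cdots$ and $g_k(S_{k+1})=S_k$. Define:

$$e_0(t)=\min\Big\{1,\sup_{[0,S_1]}|g_0-\tilde g_0|\Big\},\qquad e_k(t)=\min\Big\{1,\sup_{[0,S_k]}|f_k-\tilde f_k|\Big\}\quad(k\ge1).\tag{14}$$

We use the Landau–Kolmogorov inequality (*DeVore* & *Lorentz*, 1993, Chapter 2, §5). It states that, on any interval of length at least $\ell>0$:

$$\|w'\|\le C_r\big(\ell^{-1}\|w\|+\ell^r\|w^{(r+1)}\|\big).$$

If $0<e_k<1$, apply it to $w=f_k-\tilde f_k$ on $[0,S_k]$, with $r=\min\{k,5\}$ and $\ell=\min\{1,S_1\}\,e_k^{1/(r+1)}$. The top derivative is bounded by (12). By (11), $|g_{k-1}-\tilde g_{k-1}|\le\|w\|+2\|w'\|$ on this interval. Using (13) when $k\ge2$, we obtain:

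$$e_{k-1}\le K\,e_k^{r/(r+1)}.$$

Here $K\ge1$ depends only on $t$, and can be taken absolute for $t\le1/2$. The inequality also holds when $e_k$ equals $0$ or $1$.

Let $m_k=k+1$ for $0\le k\le5$ and $m_k=6(6/5)^{k-5}$ for $k>5$. Then $r/(r+1)=m_{k-1}/m_k\le5/6$, and repeated application gives:

$$e_k(t)\le K^6\,e_n(t)^{m_k/m_n},\qquad0\le k\le n.\tag{15}$$

Since $m_6<8=\Phi_6$, we have $m_n\le\max\{n+1,\Phi_n\}\le\kappa_n\le\nu_n$ for all $n\ge1$.

Let $\varepsilon>0$ be any upper bound for $\|L_n-M_n\|$. We have $L_n\ge P_n(t)$ on $[P_{n-1}(t),1]$, and $|\log(1+z)|\le2|z|$ for $|z|\le1/2$. Therefore:

$$e_n(t)\le2\varepsilon/P_n(t).\tag{16}$$

*Third, we recover the area.* We prove that for $\kappa\ge m_n$ and $\eta>0$:

$$e_n(t)\le\big(\eta/L_1(t)\big)^\kappa\ \text{ for all }0<t\le\tfrac12\quad\Longrightarrow\quad d(L,M)\le C\eta.\tag{17}$$

As $e_n\le1$, the hypothesis gives $e_n^{1/m_n}\le\eta/L_1$. By (15), there is an absolute $C_0\ge1$ such that $e_0\le C_0\eta/L_1$ and $e_1\le(C_0\eta/L_1)^2$ on $(0,1/2]$.

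Put $v_j=L_1(2^{-j})$, so that $v_j/4\le v_{j+1}\le v_j/2$ by (4). If $v_1<2C_0\eta$, then $\eta>1/(8C_0)$ and the conclusion is trivial. Otherwise, let $j^*$ be the last index with $v_j\ge2C_0\eta$.

Let $\Delta=L_1-M_1$ and $t=2^{-j}$, where $1\le j\le j^*$. Then $e_1(t)\le1/4$. Hence $M_1(t)\le2v_j$, and $|\Delta|\le2e_1(t)L_1\le C\eta^2/v_j$ on $[t,2t]$.

The functions $L_1'$ and $M_1'$ are positive, increasing and concave. Their right derivatives are therefore non-negative and non-increasing, and at $t$ they are at most $L_1'(t)/t$ and $M_1'(t)/t$. By (4), the variation of $\Delta''$ on $[t,2t)$ is at most $6v_j/t^2$.

Divide $[t,2t)$ into $N$ cells of length $h=t/N$. On a cell where $\Delta''$ has variation $\omega$, the quadratic Taylor polynomial $p$ at the left end satisfies $|\Delta-p|\le h^2\omega$ and $|\Delta'-p'|\le h\omega$. Every quadratic satisfies $\|p'\|\le8\|p\|/h$ on the cell. So the integral of $|\Delta'|$ over the cell is at most $C\eta^2/v_j+9h^2\omega$. Summing, with $N=\lceil(v_j/\eta)^{2/3}\rceil$, we get:

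$$\int_t^{2t}|\Delta'|\le C\left(\frac{N\eta^2}{v_j}+\frac{v_j}{N^2}\right)\le C\eta^{4/3}v_j^{-1/3}.$$

These bounds grow geometrically in $j$, so their sum over $j\le j^*$ is at most $C\eta$. On $[0,2^{-j^*}]$, the integral of $|\Delta'|$ is at most $(L_1+M_1)(2^{-j^*})\le3v_{j^*}\le24C_0\eta$. We conclude that:

$$\int_0^1\left|\frac Q{\mu_0}-\frac{\tilde Q}{\tilde\mu_0}\right|=\int_0^1|\Delta'|\le C\eta.$$

On $[1/2,1]$ we have $|Q-\tilde Q|\le e_0(1/2)\le C\eta$ and $Q\ge1/2$. The last display therefore forces $|1/\mu_0-1/\tilde\mu_0|\le C\eta$, and then $\int_0^1|Q-\tilde Q|\le C\eta$. This proves (17).

By (6) and (16), the hypothesis of (17) holds with $\kappa=\kappa_n$ and $\eta=2\varepsilon^{1/\kappa_n}$. This gives (9).

*Fourth, we take $L=G$.* Now $P_n(t)=t^{\varphi^n}$. With $\eta=(2\varepsilon)^{1/\nu_n}$, (15) and (16) give $e_0(t)\le C_0\eta/t$ for $t\le1/2$. We must show that $\|M-G\|\le C\eta$, so we may assume that $t_0:=4C_0\eta<1$.

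For $t_0\le u\le1$, we have $e_0(u/2)\le2C_0\eta/u\le1/2$. At the point $x=\tilde Q(u)$, this gives:

$$|G(x)-M(x)|=u\,\big|(\tilde Q(u)/Q(u))^\varphi-1\big|\le C\eta.$$

For $x\le\tilde Q(t_0)$, both curves lie between $0$ and $t_0+C\eta$. This proves (10). ■

Neither exponent can be lowered at any step.

**Theorem 2.** *There are absolute constants $C,\delta_0>0$ such that for every $n\ge1$ and $0<\delta\le\delta_0$:*

*(i) some $L,M\in\mathcal K$ satisfy $d(L,M)\ge\delta$ and $\|L_n-M_n\|\le(C\delta)^{\kappa_n}$;*

*(ii) some $M\in\mathcal K$ satisfies $\|M-G\|\ge\delta$ and $\|M_n-G\|\le(C\delta)^{\nu_n}$.*

*The curves can be taken Lipschitz, that is, with bounded parents. For a given $\delta$, one choice in each part serves all $n\ge4$.*

**Proof.** *First, we perturb the upper tail.* For $0<h\le1/2$, take $L=G$ and $M(x)=(1-h)x^\varphi+(x-1+h)_+$. Then:

$$\|M-G\|\ge d(M,G)\ge h\int_0^{1/2}x^\varphi\,dx\ge h/24.$$

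The function $\tilde Q(u)$ is a multiple of $u^{1/\varphi}$ for $u\le(1-h)^{1+\varphi}$, hence for $u\le e^{-6h}$. By induction and the bound $M_k(x)\ge x^2$, the curve $M_n$ is a multiple of $x^\varphi$ on $[0,e^{-s_n}]$, where $s_n=3\cdot2^nh$. So $\tilde f_n'-\varphi$ vanishes on $[s_n,\infty)$.

For $n\le5$, Taylor's formula at $s_n$ and (12) give $|\tilde f_n'-\varphi|\le Ch^n$. Integrating from $\tilde f_n(0)=0$, we find $|\tilde f_n(s)-\varphi s|\le Ch^{n+1}$ for all $s$. The same bound follows for $|\tilde g_n(s)-s/\varphi|$. Thus:

$$\|M_n-G\|+\|M_n^{-1}-G^{-1}\|\le Ch^{n+1},\qquad1\le n\le5.\tag{18}$$

With $h=24\delta$, this settles all cases in which the exponent is $n+1$.

*Second, we show how to insert a bump into the $n$-th iterate.* Call $Z\in\mathcal K$ *$n$-balanced* if $\mu(Z_k)=1/\varphi$ for $0\le k<n$. Let $I=[\sigma_0,\sigma_0+\ell]$, with $\sigma_0\ge0$ and $0<\ell\le1$. Put $\chi(\sigma)=(z(1-z))^{n+3}$ on $I$, where $z=(\sigma-\sigma_0)/\ell$, and $\chi=0$ elsewhere. Define:

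$$\Gamma_n(\ell)=\big(12(n+3)\big)^{-(n+3)}\prod_{k=-1}^n\min\{1,\varphi^k\ell\}.\tag{19}$$

Suppose that $Z$ is $n$-balanced, that $Z=G$ on $[e^{-\sigma_0-\ell},1]$, and that $|\gamma|\le\Gamma_n(\ell)$. We claim that there is an $n$-balanced $Z^*\in\mathcal K$, equal to $Z$ outside $[e^{-\sigma_0-\ell},e^{-\sigma_0}]$, with:

$$Z_n^*(x)=Z_n(x)+\gamma\,x^\varphi\chi(-\varphi^{-n}\log x).\tag{20}$$

To construct it, set $w_{n+1}=\gamma\chi$ and $w_n=0$. Write $\xi_k=w_k-\varphi^{-k}w_k'$, and define successively:

$$w_{k-1}=\frac{\xi_{k+1}-\xi_k}{1+\xi_k},\qquad k=n,n-1,\dots,0.\tag{21}$$

All these functions vanish outside $I$. We estimate them in the norms $\|w\|_{(j)}=\sum_{i=0}^j\ell^i\|w^{(i)}\|/i!$ on $C^j$. These norms are submultiplicative and satisfy $\|w'\|_{(j-1)}\le(j/\ell)\|w\|_{(j)}$. Submultiplicativity on $I$ gives $\|\chi\|_{(n+2)}\le3^{n+3}$.

Put $W_k=\max\{\|w_k\|_{(k+2)},\|w_{k+1}\|_{(k+2)}\}$ and $q_k=4(n+3)\max\{1,\varphi^{-k}/\ell\}$. Then:

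$$\|\xi_k\|_{(k+1)},\ \|\xi_{k+1}\|_{(k+1)}\le q_kW_k/4.$$

If $q_kW_k\le1$, the geometric series for $1/(1+\xi_k)$ shows that $w_{k-1}\in C^{k+1}$ and $W_{k-1}\le q_kW_k$. By (19), $W_n\prod_{k=-1}^nq_k\le1$. Downward induction therefore gives $q_kW_k\le1$ for $-1\le k\le n$. In particular, $|w_k|,|\xi_k|\le1/4$ for $-1\le k\le n+1$.

Consequently, the functions $y_k(\sigma)=e^{-\varphi^k\sigma}(1+w_k(\sigma))$ are positive, and their derivatives $y_k'=-\varphi^ke^{-\varphi^k\sigma}(1+\xi_k)$ are negative. Since $\varphi^{k+1}-\varphi^k=\varphi^{k-1}$, the recursion (21) says that:

$$y_{k+1}'/y_k'=\varphi\,y_{k-1},\qquad0\le k\le n.\tag{22}$$

By (7), for $0\le k\le n$ the graph of $Z_k$ contains the arc $(e^{-\varphi^k\sigma},e^{-\varphi^{k+1}\sigma})$, $\sigma\in I$. Replace it by the arc $(y_k(\sigma),y_{k+1}(\sigma))$, and call the resulting function $Y_k$. By (22), the new arc is increasing and convex, with the same end points and end slopes as the old one. Hence $Y_k\in\mathcal K$.

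For $1\le k\le n$, we have $Y_k'=\varphi Y_{k-1}^{-1}$. On $y_k(I)$ this is (22), and elsewhere it is the corresponding identity for $Z$. Integration gives $\mu(Y_{k-1})=1/\varphi$ and $Y_k=TY_{k-1}$. So $Z^*=Y_0$ has the claimed properties.

*Third, we construct a curve $A\in\mathcal K$ such that:*

$$A\ne G,\qquad A'(1-)=\varphi,\qquad\mu(A_k)=1/\varphi\ \text{ for all }k\ge0.\tag{23}$$

Suppose that $Z$ is $n$-balanced and equals $G$ on $[e^{-1/n},1]$. By (7), the graphs of $Z_n$ and $G$ differ only inside a rectangle with sides $e^{-\varphi^n/n}$ and $e^{-\varphi^{n+1}/n}$. Hence $|\mu(Z_n)-1/\varphi|\le e^{-\varphi^{n+2}/n}$.

Take $\sigma_0=1/(n+1)$ and $\ell=1/(2n(n+1))$, so that $\sigma_0+\ell=1/n-\ell$. The insertion (20) lowers $\mu(Z_n)$ by $\gamma$ times the quantity:

$$\varphi^n\int_I\chi(\sigma)e^{-\varphi^{n+2}\sigma}d\sigma\ge\frac\ell2\,6^{-(n+3)}e^{-\varphi^{n+2}(1/n-\ell)}.$$

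The value of $\gamma$ that gives $\mu(Z_n^*)=1/\varphi$ thus satisfies $|\gamma|\le2\ell^{-1}6^{n+3}e^{-\varphi^{n+2}\ell}$. Since $\Gamma_n(\ell)\ge e^{-Cn\log(n+1)}$, this value is admissible for all $n\ge n_0$, with $n_0$ absolute. The resulting $Z^*$ is $(n+1)$-balanced, equals $G$ on $[e^{-1/(n+1)},1]$, and equals $Z$ on $[0,e^{-1/n}]$.

To start, apply (20) to $G$ with $n=n_0$, $I=[1,2]$ and $\gamma=\Gamma_{n_0}(1)$. This gives an $n_0$-balanced curve that differs from $G$, but only within $[e^{-2},e^{-1}]$. Then perform the above correction for $n=n_0,n_0+1,\dots$

From stage $n$ onwards, the curves change only on $[e^{-1/n},1]$, where their values lie in $[e^{-\varphi/n},1]$. So they converge uniformly to some $A\in\mathcal K$ with $A\ne G$. By (2), $\mu(A_k)=1/\varphi$ for all $k$. Finally, $A$ is convex and agrees with $G$ at the points $e^{-1/n}$, $n\ge n_0$, so $A'(1-)=\varphi$.

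*Fourth, we place a copy of $A$ in the lower tail.* If $L(a)=b>0$, call the curve $x\mapsto L(ax)/b$ the *corner* of $L$ at $a$. A change of variables in (1) shows that $T$ maps this corner to the corner of $TL$ at $b$.

Suppose that $L=M$ on $[a,1]$ and that their corners at $a$ are $G$ and $A$. Then, for every $k$, we have $L_k=M_k$ on $[P_{k-1}(b),1]$, with corners $G$ and $A_k$ at $P_{k-1}(b)$. Indeed, if this holds up to $k$, then (23) gives $\mu_k=\tilde\mu_k$, and (7) carries it to $k+1$. Therefore, for all $n\ge1$:

$$\|L_n-M_n\|\le P_n(b)\le b^{\Phi_{n+1}},\qquad\|L_n^{-1}-M_n^{-1}\|\le P_{n-1}(b)\le b^{\Phi_n}.\tag{24}$$

For (i), let $L(x)=bG(2x)$ and $M(x)=bA(2x)$ on $[0,1/2]$, and continue both linearly to $(1,1)$. For $b\le1/3$ they are convex, because $2\varphi b\le2(1-b)$. We have $d(L,M)=b\,d(A,G)/2$. The choice $b=2\delta/d(A,G)$ proves (i) for all $n\ge4$.

For (ii), let $L=G$ and $a=b^{1/\varphi}$. Put $M(x)=bA(x/a)$ on $[0,a]$ and $M=G$ on $[a,1]$. This curve is convex by (23). We have $\|M-G\|=b\|A-G\|$ and $P_n(b)=b^{\varphi^n}$. The choice $b=\delta/\|A-G\|$ proves (ii) for all $n\ge3$. ■

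The first two theorems describe the extreme pairs. On the Fibonacci scale, the behaviour of every pair can be computed.

**Theorem 3.** *Let $L\ne M$ belong to $\mathcal K$. Put $\tau=1$ if $L_k$ and $M_k$ have different Gini indices for some $k\ge0$. Otherwise, put $\tau=\sup\{t\in(0,1]:L^{-1}(t)\ne M^{-1}(t)\}$. Then both limits below exist, and:*

$$\lim_{n\to\infty}\|L_n-M_n\|^{1/\Phi_{n+1}}=\lim_{n\to\infty}\big(L_n\circ\dots\circ L_1(\tau)\big)^{1/\Phi_{n+1}}\in[\tau^\varphi,\tau].\tag{25}$$

**Proof.** Fix $t\in(0,1]$. Let $a_n=\log P_n(t)$ and $b_n=a_{n+1}-\varphi a_n$. By (6), $|b_n+b_{n-1}/\varphi|\le\log2$. So $b_n$ is bounded and $\varphi^{-n}a_n$ converges. Hence $B(t)=\lim P_n(t)^{1/\Phi_{n+1}}$ exists.

By (4), $x^\varphi B(t)\le B(xt)\le xB(t)$ for $0<x\le1$. Since $B(1)=1$, the function $B$ is continuous and $t^\varphi\le B(t)\le t$.

We have $\|L_n-M_n\|\le P_n(\tau)$. This is trivial for $\tau=1$ and follows from (7) otherwise. So the upper limit on the left of (25) is at most $B(\tau)$.

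Suppose the lower limit is smaller than $B(\tau)$. Then it is smaller than $B(t)$ for some $0<t<\tau$. By (16), there is $q<1$ such that $e_n(t)\le2q^{\Phi_{n+1}}$ for infinitely many $n$. As $\Phi_{n+1}/m_n\to\infty$, (15) gives $e_k(t)=0$ for every $k$.

Thus $Q=\tilde Q$ on $[t,1]$, and $L_k=M_k$ near $1$ for every $k\ge1$. Since $\mu_{k-1}=1/L_k'(1)$, all the Gini indices agree. Hence $\tau\le t$, a contradiction. ■

We now pass from pairs to the whole set of iterates. Let $\mathcal C_n(\varepsilon)$ be the binary logarithm of the largest number of curves in $\mathcal K$ whose $n$-th iterates are at mutual uniform distances at least $\varepsilon$. It is the number of bits that the $n$-th iterate can carry at precision $\varepsilon$.

**Theorem 4.** *For $n\ge1$ and $0<\varepsilon<1$, put $R=\varphi^{-n/2}\varepsilon^{-1/(n+2)}$ and $\Lambda=n+\log(1/\varepsilon)$. Then, with absolute constants:*

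$$\lfloor cR/n\rfloor\le\mathcal C_n(\varepsilon)\le Cn\Lambda(1+\Lambda R).\tag{26}$$

*In particular, for fixed $s>0$ and $n\to\infty$:*

$$\mathcal C_n\big(\varphi^{-sn^2}\big)=\begin{cases}O(n^3),&s<1/2\\ O(n^5),&s=1/2\\ \varphi^{(s-1/2)n+O(\log n)},&s>1/2.\end{cases}\tag{27}$$

**Proof.** For $\varepsilon=\varphi^{-sn^2}$, we have $R=\varphi^{(s-1/2)n+O(1)}$ and $\Lambda=O(n^2)$. So (27) follows from (26).

*First, we prove the lower bound.* Let $N\ge1$ be an integer and $\ell=\varphi^{-n}/N$. Starting from $G$, apply (20) on the intervals $[(i-1)\ell,i\ell]$, in the order $i=N,\dots,1$. Each time choose either $\gamma=0$ or $\gamma=\Gamma_n(\ell)$.

This gives $2^N$ curves. Their $n$-th iterates differ from $G$ by non-overlapping bumps in $[e^{-1},1]$. Evaluating at the centre of a bump, we see that any two of these iterates are at distance at least:

$$e^{-\varphi}4^{-(n+3)}\Gamma_n(\ell)=e^{-\varphi}\big(48(n+3)\big)^{-(n+3)}\big(\varphi^{(n+1)/2}N\big)^{-(n+2)}\ge\big(Cn\varphi^{n/2}N\big)^{-(n+2)}.$$

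This is at least $\varepsilon$ whenever $N\le R/(Cn)$.

*Second, we cover the set of first iterates.* By (*Birman* & *Solomyak*, 1967), a bounded subset of the Sobolev space $W^{3,1}(0,1)$ can be covered by $e^{CN}$ sets of uniform diameter at most $N^{-3}$, for every $N\ge1$. The constant depends only on the bound. By uniform approximation, the same holds for functions with $u(0)=u'(0)=0$ whose second derivatives are uniformly bounded in size and in variation.

For $u(x)=L_1(x^2)$ and $t=x^2$, we have:

$$\mu_0u''(x)=6Q(t)-4\big(Q(t)-tQ'(t)\big).$$

Both $Q$ and $Q-tQ'$ are non-decreasing with values in $[0,1]$. Hence $T\mathcal K$ can be partitioned into at most $e^{CN}$ classes of diameter at most $N^{-3}$.

*Third, we prove the upper bound.* Put:

$$N=\lceil13\Lambda R\rceil,\qquad\zeta=2^{-n}\varepsilon/40,\qquad\theta=\min\{1,\log(4/\varepsilon)/\Phi_{n+1}\}\le3\Lambda\varphi^{-n}.$$

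Let $t_i=1-\theta+i\theta/N$ for $0\le i\le N$. By (5), $P_n(t_0)\le\varepsilon/4$.

Give each $L$ a label consisting of the class of $L_1$ and the integer parts of $\mu_k/\zeta$ and $P_k(t_i)/\zeta$, for $1\le k\le n$ and $0\le i\le N$. The logarithm of the number of labels is at most $Cn\Lambda N$. It remains to show that curves $L,M$ with the same label satisfy $\|L_n-M_n\|<\varepsilon$.

Since $M_k$ is $2$-Lipschitz, $|L_k-M_k|\le3\zeta$ at each point $P_{k-1}(t_i)$, $1\le k\le n$. In particular, both $L_n$ and $M_n$ are at most $\varepsilon/4+3\zeta<\varepsilon$ on $[0,P_{n-1}(t_0)]$.

Now fix $1\le i\le N$. Let $J_k=P_{k-1}([t_{i-1},t_i])$ and $D_k=\sup_{J_k}|L_k-M_k|$. We have $D_1\le N^{-3}$, and (5) gives $|J_k|\le\min\{1,\varphi^k\theta/N\}$.

For $1\le k<n$, the integral $\int_{J_{k+1}}|L_k^{-1}-M_k^{-1}|$ is the area between the two graphs within the horizontal strip determined by $J_{k+1}=L_k(J_k)$. The part with abscissa in $J_k$ has area at most $|J_k|D_k$. By monotonicity, each of the parts to the left and right of $J_k$ has height at most $3\zeta$, and their total width is at most $1$. So the integral is at most $|J_k|D_k+3\zeta$.

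By (1), $|L_{k+1}'-M_{k+1}'|\le2|L_k^{-1}-M_k^{-1}|+4\zeta$. Integrating from an end of $J_{k+1}$, we obtain $D_{k+1}\le2|J_k|D_k+13\zeta$. Since $6\varphi^{3/2}<13$, it follows that:

$$D_n\le\frac{(6\Lambda\varphi^{-n/2})^{n-1}}{N^{n+2}}+13\cdot2^{n-1}\zeta\le\frac1{216}\left(\frac{13\Lambda\varphi^{-n/2}}N\right)^{n+2}+\frac\varepsilon4<\varepsilon.$$

As $i$ varies, the intervals $J_n$ cover $[P_{n-1}(t_0),1]$, which completes the proof. ■

### 1.2. REFLECTED CASE

**Remark 5.** Let $F$ be a distribution function concentrated on $[0,1]$, with mean $\mu_F>0$. The reflected Lorenz curve of (*Ignatov* & *Yordanov*, 2025, Theorem 3) can be written as:

$$L_F^{ref}(x)=1-\psi_F^{-1}(1-x),\qquad\psi_F(x)=\frac1{\mu_F}\int_{1-x}^1(1-F(u))\,du.\tag{28}$$

Here $\psi_F\in\mathcal K$. By their equation (64), $n$ further applications of the reflected operator give $L_n^{ref,F}(x)=1-(T^n\psi_F)^{-1}(1-x)$. The reflection preserves areas but exchanges vertical and horizontal distances. As a result, the Fibonacci part of the exponent is delayed by one step.

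**Theorem 6.** *Let $\kappa_n^{ref}=\max\{n+1,\Phi_n\}$, which equals $2,3,4,5,6,8,13,\dots$ for $n=1,2,\dots$ There are absolute constants $c,C,\delta_0>0$ with the following properties. For all $n\ge1$ and all distribution functions $F,\tilde F$ concentrated on $[0,1]$ with positive means:*

$$\big\|L_n^{ref,F}-L_n^{ref,\tilde F}\big\|\ge\Big(c\int_0^1\big|L_F^{ref}-L_{\tilde F}^{ref}\big|\Big)^{\kappa_n^{ref}}.\tag{29}$$

*For every $n\ge1$ and $0<\delta\le\delta_0$, there is such a pair for which the integral is at least $\delta$ and the left side is at most $(C\delta)^{\kappa_n^{ref}}$.*

**Proof.** Put $L=\psi_F$ and $M=\psi_{\tilde F}$. The integral in (29) equals $d(L,M)$, and the left side equals $\|L_n^{-1}-M_n^{-1}\|$. Let $\varepsilon>0$ be an upper bound for the latter.

On $[P_n(t),1]$ we have $L_n^{-1}\ge P_{n-1}(t)$. The argument for (16), followed by (13), gives $e_n(t)\le4\varepsilon/P_{n-1}(t)$. By (6), the hypothesis of (17) holds with $\kappa=\kappa_n^{ref}\ge m_n$ and $\eta=4\varepsilon^{1/\kappa}$. This proves (29).

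Every Lipschitz $\psi\in\mathcal K$ is of the form $\psi_F$. It suffices to take $F(u)=1-\psi'_-(1-u)/\psi'_-(1)$ for $0\le u<1$ and $F(1)=1$, where $\psi'_-$ is the left derivative. Sharpness now follows from (18) for $n\le5$. For $n\ge6$, it follows from the second bound in (24), applied to the lower-tail pair of *Theorem 2*(i). ■

## 2. DISCUSSION

**Remark 7.** The area on the right of (9) cannot be replaced by the uniform distance, whatever the exponent. The curves $x^j$ and $x^{2j}$ are at uniform distance $1/4$, while the area between them tends to zero as $j\to\infty$. By (2), so does the distance between their $n$-th iterates for each $n\ge1$. The uniform distance can be used in (10) because one of the curves is $G$.

**Remark 8.** The simulations in (*Ignatov* & *Yordanov*, 2025) settle within 10 to 15 iterations. For these values, $\kappa_{10}=89$ and $\kappa_{15}=987$. Thus, in the worst case, each additional correct digit of $L$ in the area metric costs asymptotically 89 digits of $L_{10}$, or 987 digits of $L_{15}$. By *Theorem 2*, no reconstruction method needs fewer. By *Theorem 1*, any Lorenz curve whose iterate fits the data achieves this rate.

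**Remark 9.** Denote the limit in (25) by $\rho(L,M)$, and put $\rho(L,L)=0$. The triangle inequality for the uniform norm gives $\rho(L,M)\le\max\{\rho(L,Z),\rho(Z,M)\}$, and (9) gives $\rho\ge c\,d$. So $\rho$ is an ultrametric on $\mathcal K$. Since $\Phi_{n+2}/\Phi_{n+1}\to\varphi$, the Lorenz operator acts on it by the exact rule $\rho(TL,TM)=\rho(L,M)^\varphi$. By *Theorem 2*, $\rho$ takes arbitrarily small positive values.

**Remark 10.** The convergence theorem guarantees that all curves become indistinguishable at precision $\varepsilon$ after $O(\log(1/\varepsilon))$ steps. *Theorem 4* reveals a much earlier transition, at $n_*=\sqrt{2\log_\varphi(1/\varepsilon)}$. For fixed $\lambda<1$ and $1\le n\le\lambda n_*$, the number of surviving bits exceeds every power of $\log(1/\varepsilon)$ as $\varepsilon\to0$. At $n=\lceil n_*\rceil$, it is already $O(\log^{5/2}(1/\varepsilon))$.

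## CONCLUSION

The iterates of distinct Lorenz curves never merge faster than doubly exponentially. The exponents governing this limit are now known exactly at each step, for the primal operator and for the reflected operator on distributions in $[0,1]$. The examples also bear on indices of inequality or risk. An index that is Lipschitz in $L_n$ for the uniform norm may change by only $O(\delta^{\kappa_n})$ between two parents whose Lorenz curves enclose an area $\delta$.

Two quantitative questions remain. We have not determined the best constants in *Theorems 1* and *2*. The two sides of (26) also differ by a polynomial factor, so the exact order of $\mathcal C_n(\varphi^{-sn^2})$ is open, in particular for $s\le1/2$.
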